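\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\mc}{\mathcal}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newenvironment{proofof}[1]{\par\medskip\noindent{\it Proof of #1:\ }}
  {\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}
\title{An Elementary Proof of the Exact Exponent for Smoothing the
Max-Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Yao and Hayashi showed that, for many copies of a finite-dimensional
state, the purified distance needed to smooth the max-relative entropy has
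an exponent given by the sandwiched R\'enyi divergence. We give a short,
self-contained proof. For each R\'enyi order we write a purification of the
state as a matrix whose entries carry a classical likelihood ratio.
Truncating the entries gives one bound. A triangle inequality and the weak
law of large numbers give the other. No pinching, data processing inequality,
hypothesis testing result or large deviation theorem is used. The proof
determines the exponent at every rate. It confirms the formula except when
the rate equals the max-relative entropy, where the formula is false.
With the corresponding rate excluded, we also recover the converse for
privacy amplification and, using Hayashi's achievability bound, the exact
security exponent above the critical rate.
\end{abstract}

\section{Introduction}
Smoothing the max-relative entropy~\cite{Renner,Datta} means replacing a
state $\rho$ by a nearby subnormalized state that is dominated by a given
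multiple of an operator $\sigma$. Li, Yao and Hayashi~\cite[Theorem 1]{LYH}
found how close, in purified distance, one can get to $\rho^{\ox n}$ while
staying below $2^{nr}\sigma^{\ox n}$. Apart from one boundary rate, the
optimal distance has the exponent
$\frac12\sup_{s\ge0}s(r-D_{1+s}(\rho\|\sigma))$, where $D_{1+s}$ is the
sandwiched R\'enyi divergence~\cite{MDSFT,WWY}. From this they obtained the
security exponent of privacy amplification at high rates.

In~\cite{LYH}, achievability rests on pinching and on the data processing
inequality for $D_{1+s}$. The converse is a reduction to the theorem of
Mosonyi and Ogawa~\cite{MO} on the exponent of
$\tr\rho^{\ox n}\{\rho^{\ox n}>2^{nr}\sigma^{\ox n}\}$, and most of the work
lies in that theorem. Its proofs pinch many copies of $\rho$, count the
eigenvalues of tensor powers of $\sigma$, and identify the regularized
divergence of the pinched states with $D_{1+s}$. They then apply either
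Cram\'er's theorem to blocks of growing length or the G\"artner--Ellis
theorem~\cite{MO,MO2}.

For achievability, other proofs are available. They use the Datta--Renner
lemma~\cite{DR,RLD} or a minimax argument~\cite{ABJT}, together with data
processing. To our knowledge, all proofs of the converse go through the
Mosonyi--Ogawa theorem. This includes the extension to von Neumann algebras
by Lin, Qiu and Zhang~\cite{LQZ}, who first establish a semifinite version
of it.

In this paper we prove both directions from one construction, without
passing to commuting states. We write a purification of $\rho$ as a matrix.
Its rows are indexed by the eigenvectors of $\sigma$, and its columns by
those of the sandwiched operator that defines $D_{1+s}$. The classical
change-of-measure argument can then be run directly on the entries. The
construction respects tensor products exactly, so nothing has to be
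regularized. Beyond linear algebra and calculus, we need only the weak law
of large numbers.

Several ingredients come from earlier work. The change of measure is the one
in the standard proof of Cram\'er's theorem~\cite{DZ}. At $s=0$ our squared
entries form a Nussbaum--Szko{\l}a distribution~\cite{NS}, and truncation by
the ratio of two eigenvalues was used by Li~\cite{Li} to construct tests.
For $s>0$, our column basis diagonalizes the optimizer in the Araki--Masuda
variational form of the divergence~\cite{BST}. The derivative formula in
Lemma~\ref{lem:psi} is known~\cite{MO2,HT}, and the norm estimate in
Lemma~\ref{lem:upper} is the usual Gram-vector bound for a Schur
product~\cite{Bhatia}. Both are proved below. Our contribution is the use of
this matrix to bound the smoothing error from both sides, and in particular
the direct converse of Lemma~\ref{lem:lower}.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:main} contains the
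proof of the smoothing theorem. Section~\ref{sec:pa} deduces the results on
privacy amplification, and Section~\ref{sec:end} closes with some comments.

\section{Notation and preliminaries}\label{sec:pre}
\subsection{Basic notation}
All quantum systems are finite dimensional. We write $\mc P(\mc H)$ for the
positive semidefinite operators on $\mc H$, and $\mc S(\mc H)$ and
$\mc S_\le(\mc H)$ for those of trace one and of trace at most one. The
operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and
$\|\cdot\|_2$. Negative powers and logarithms of operators are taken on the
support. The base of $\log$ is $2$, and $-\log0=+\infty$.

For $\rho\in\mc S(\mc H)$ and $\tau\in\mc S_\le(\mc H)$, the fidelity is
$F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$ and the purified distance is
$P=\sqrt{1-F^2}$. Since $0\le F\le1$,
\begin{equation}\label{eq:PF}
1-F\le P^2\le2(1-F).
\end{equation}
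We use Uhlmann's formula in matrix form. If $\rho,\tau\in\mc P(\mc H)$ and
$M$ is an operator on $\mc H$ with $MM^*=\rho$, then
\begin{equation}\label{eq:U}
\|\sqrt\rho\sqrt\tau\|_1=\max\{\re\tr M^*N : NN^*=\tau\}.
\end{equation}
Indeed, by polar decomposition $M$ and $N$ are $\sqrt\rho$ and $\sqrt\tau$
multiplied on the right by unitaries, and $\|B\|_1$ is the maximum of
$\re\tr BU$ over unitaries $U$.

\subsection{Entropies and information divergences}
\begin{definition}
Let $\rho\in\mc S(\mc H)$ and $\sigma\in\mc P(\mc H)$. If
$\supp\rho\subseteq\supp\sigma$, put
\[
\psi(s):=\log\tr\big(\sigma^{-\frac{s}{2(1+s)}}\rho\,
\sigma^{-\frac{s}{2(1+s)}}\big)^{1+s},\qquad s\ge0.
\]
The sandwiched R\'enyi divergence is $D_{1+s}(\rho\|\sigma):=\psi(s)/s$ for
$s>0$. The relative entropy is
$D(\rho\|\sigma):=\tr\rho(\log\rho-\log\sigma)$, and the max-relative
entropy is
\[
D_{\max}(\rho\|\sigma):=\min\{\lambda:\rho\le2^\lambda\sigma\}
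=\log\|\sigma^{-1/2}\rho\,\sigma^{-1/2}\|.
\]
If $\supp\rho\not\subseteq\supp\sigma$, all three divergences are $+\infty$.
\end{definition}

Note that $\psi(0)=0$. An expression $s(r-D_{1+s})$ is always read as $0$ at
$s=0$. The conditional entropies are
$H_{1+s}(X|E)_\rho:=-D_{1+s}(\rho_{XE}\|\1_X\ox\rho_E)$ and
$H_{\min}(X|E)_\rho:=-D_{\max}(\rho_{XE}\|\1_X\ox\rho_E)$.

\section{Exponent in smoothing the max-relative entropy}\label{sec:main}
For $\lambda\in\mathbb R$, the smoothing quantity of~\cite{LYH} is
\[
\epsilon(\rho\|\sigma,\lambda):=\min\{P(\rho,\tilde\rho):
\tilde\rho\in\mc S_\le(\mc H),\ \tilde\rho\le2^\lambda\sigma\}.
\]
We call an operator $\tilde\rho$ feasible if it meets these two constraints.

\begin{theorem}[Li, Yao and Hayashi]\label{thm:main}
Let $\rho\in\mc S(\mc H)$, $\sigma\in\mc P(\mc H)$ and $r\in\mathbb R$. If
$r\ne D_{\max}(\rho\|\sigma)$, then
\begin{equation}\label{eq:main}
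\lim_{n\to\infty}\frac{-1}{n}\log\epsilon(\rho^{\ox n}\|\sigma^{\ox n},nr)
=\frac12\sup_{s\ge0}\big\{s\big(r-D_{1+s}(\rho\|\sigma)\big)\big\}.
\end{equation}
If $r=D_{\max}(\rho\|\sigma)$, the left side is $+\infty$ and the right side
is finite.
\end{theorem}

\begin{remark}
Eq.~\eqref{eq:main} is stated in~\cite{LYH} for all real $r$. The last
assertion shows that one rate must be excluded, as is also done
in~\cite[Theorem 4]{LQZ}. For example, $\rho=\sigma$ and $r=0$ give
$+\infty$ on the left and $0$ on the right.
\end{remark}

We begin with the construction and three lemmas, in which $\sigma$ is
assumed invertible. Fix $s\ge0$ and set
\[
A:=\sigma^{-\frac{s}{2(1+s)}}\rho\,\sigma^{-\frac{s}{2(1+s)}},\qquad
M:=\sigma^{\frac{s}{2(1+s)}}A^{1/2},\qquad
Q:=\tr A^{1+s}=2^{\psi(s)}.
\]
Then $MM^*=\rho$. Choose orthonormal eigenbases with $\sigma e_i=b_ie_i$ and
$Av_j=a_jv_j$. For any operator $Y$ write $Y_{ij}:=\langle e_i,Yv_j\rangle$,
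so that $\|Y\|_2^2=\sum_{i,j}|Y_{ij}|^2$. Put
\[
u_{ij}:=\langle e_i,v_j\rangle,\qquad L_{ij}:=a_j\,b_i^{-1/(1+s)}.
\]
The number $L_{ij}$ plays the role of a likelihood ratio. The definitions give
\begin{equation}\label{eq:key}
M_{ij}=\sqrt{b_iL_{ij}}\;u_{ij},\qquad L_{ij}^{1+s}=\frac{a_j^{1+s}}{b_i}.
\end{equation}
Since $\sum_i|u_{ij}|^2=1$, the tilted weights
\begin{equation}\label{eq:w}
w_{ij}:=\frac{L_{ij}^s|M_{ij}|^2}{Q}=\frac{a_j^{1+s}|u_{ij}|^2}{Q}
\end{equation}
form a probability distribution (we take $0^0=1$). On its support
$L_{ij}>0$.

\begin{lemma}\label{lem:upper}
For every $\lambda\in\mathbb R$, we have
$\epsilon(\rho\|\sigma,\lambda)^2\le2\cdot2^{\psi(s)-s\lambda}$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:upper}}
Let $t=2^\lambda$ and define $N$ by $N_{ij}:=\min\{1,t/L_{ij}\}M_{ij}$, where
$t/0=\infty$. Then $\tr NN^*\le\tr MM^*=1$. We check that $NN^*\le t\sigma$,
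that is, that $K:=(t\sigma)^{-1/2}N$ is a contraction.

For $x>0$ let $g_x:=x^{-1/2}1_{[0,x]}$, a unit vector in $L^2(\mathbb R)$, and
let $g_0:=0$. Then $\langle g_x,g_y\rangle=\sqrt{y/x}\,\min\{1,x/y\}$ for
$x>0$ and $y\ge0$. With $c_i:=t\,b_i^{1/(1+s)}$ we have $a_j/c_i=L_{ij}/t$, so
Eq.~\eqref{eq:key} gives
\[
K_{ij}=\sqrt{L_{ij}/t}\,\min\{1,t/L_{ij}\}\,u_{ij}
=\langle e_i\ox g_{c_i},\,v_j\ox g_{a_j}\rangle.
\]
Thus $K=V^*W$, where $Ve_i:=e_i\ox g_{c_i}$ and $Wv_j:=v_j\ox g_{a_j}$. Each
of $V$ and $W$ sends an orthonormal basis to orthogonal vectors of norm at
most one. Hence $\|K\|\le1$, and $NN^*$ is feasible.

By Eqs.~\eqref{eq:U} and~\eqref{eq:w},
\[
1-F(\rho,NN^*)\le\sum_{i,j}|M_{ij}|^2\big(1-\min\{1,t/L_{ij}\}\big)
\le\sum_{L_{ij}>t}|M_{ij}|^2\le t^{-s}Q.
\]
The claim follows from Eq.~\eqref{eq:PF}.
\end{proofof}

\begin{lemma}\label{lem:lower}
For $\lambda,\nu\in\mathbb R$, let
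$G:=\{(i,j):2^{\lambda+2}\le L_{ij}\le2^\nu\}$. Then
\[
\sqrt2\,\epsilon(\rho\|\sigma,\lambda)\ge
2^{(\psi(s)-s\nu)/2}\Big(\sqrt{w(G)}-\frac12\Big).
\]
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:lower}}
Write $t=2^\lambda$ and $\epsilon=\epsilon(\rho\|\sigma,\lambda)$. Let
$\tilde\rho$ attain $\epsilon$, and let $N$ attain the maximum in
Eq.~\eqref{eq:U} for $\tau=\tilde\rho$. By Eq.~\eqref{eq:PF},
\[
\|M-N\|_2^2=1+\tr\tilde\rho-2F(\rho,\tilde\rho)\le2\epsilon^2.
\]
Consider the seminorm
$\|Y\|_G:=\big(\sum_{(i,j)\in G}L_{ij}^s|Y_{ij}|^2\big)^{1/2}$.
Eq.~\eqref{eq:w} and the bound $L_{ij}\le2^\nu$ on $G$ give
\[
\|M\|_G^2=Q\,w(G),\qquad\|M-N\|_G^2\le2^{s\nu}\cdot2\epsilon^2.
\]
Since $NN^*\le t\sigma$, we have $\|\sigma^{-1/2}N\|^2\le t$. Using
$L_{ij}\ge4t$ on $G$ and then Eq.~\eqref{eq:key}, we get
\begin{equation}\label{eq:column}
\|N\|_G^2\le\frac1{4t}\sum_{i,j}L_{ij}^{1+s}|N_{ij}|^2
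=\frac1{4t}\sum_ja_j^{1+s}\,\|\sigma^{-1/2}Nv_j\|^2\le\frac Q4.
\end{equation}
Inserting these three relations into $\|M-N\|_G\ge\|M\|_G-\|N\|_G$ proves the
lemma.
\end{proofof}

\begin{lemma}\label{lem:psi}
The function $\psi$ is continuously differentiable on $[0,\infty)$, with
\[
\psi'(s)=\sum_{w_{ij}>0}w_{ij}\log L_{ij}.
\]
Moreover, $\psi(s)-sD_{\max}(\rho\|\sigma)$ is bounded on $[0,\infty)$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:psi}}
Let $T:=\sigma^{-\frac{s}{2(1+s)}}\sqrt\rho$. Then $A=TT^*$ has the same
nonzero eigenvalues as $B:=T^*T$, and $TB^sT^*=A^{1+s}$. On the fixed space
$\supp\rho$, the operator $B$ is positive definite and smooth in $s>-1$, with
$B'=-(1+s)^{-2}\,T^*(\ln\sigma)T$. So $Q=\tr B^{1+s}$ is smooth, and
\[
Q'=\tr B^{1+s}\ln B+(1+s)\tr B^sB'
=\tr A^{1+s}\Big(\ln A-\frac{\ln\sigma}{1+s}\Big)
=Q\sum_{w_{ij}>0}w_{ij}\ln L_{ij}.
\]
This proves the first claim. For the second, write
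$A=\sigma^{\frac1{2(1+s)}}C\sigma^{\frac1{2(1+s)}}$ with
$C:=\sigma^{-1/2}\rho\,\sigma^{-1/2}$. With $d=\dim\mc H$,
\[
(\min_ib_i)\,\|C\|^{1+s}\le\|A\|^{1+s}\le Q\le d\,\|A\|^{1+s}
\le d\,(\max_ib_i)\,\|C\|^{1+s}.
\]
Take logarithms and recall that $\log\|C\|=D_{\max}(\rho\|\sigma)$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
Write $\epsilon_n=\epsilon(\rho^{\ox n}\|\sigma^{\ox n},nr)$ and
$D_{\max}=D_{\max}(\rho\|\sigma)$, and let $\Pi$ project onto $\supp\sigma$.
Every feasible $\tilde\rho$ is supported in the range of $\Pi^{\ox n}$. Hence
$F(\rho^{\ox n},\tilde\rho)^2\le(\tr\rho\Pi)^n$ by the Cauchy--Schwarz
inequality. If $\supp\rho\not\subseteq\supp\sigma$, this gives
$\epsilon_n\to1$, and both sides of Eq.~\eqref{eq:main} are $0$. Otherwise we
restrict to $\supp\sigma$, where $\sigma$ is invertible. The right side of
Eq.~\eqref{eq:main} is then half of
\[
\phi(r):=\sup_{s\ge0}\{sr-\psi(s)\}.
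\]

Apply the construction to $\rho^{\ox n}$ and $\sigma^{\ox n}$, with the product
eigenbases. Then $A$, $\psi$ and $w$ become $A^{\ox n}$, $n\psi$ and
$w^{\ox n}$, and $\log L$ becomes $\sum_{k=1}^n\log L_{i_kj_k}$.
Lemma~\ref{lem:upper}, for all $s\ge0$, gives
\begin{equation}\label{eq:ach}
\liminf_{n\to\infty}\frac{-2}{n}\log\epsilon_n\ge\phi(r).
\end{equation}

For the converse, let $S:=\{s\ge0:\psi'(s)>r\}$. Take $s\in S$ and $\delta>0$,
and use Lemma~\ref{lem:lower} with $\lambda=nr$ and $\nu=n(\psi'(s)+\delta)$.
Under $w^{\ox n}$ the variables $\log L_{i_kj_k}$ are i.i.d.\ and bounded. By
Lemma~\ref{lem:psi} their mean is $\psi'(s)$. The weak law of large numbers
therefore gives $w^{\ox n}(G)\to1$. Letting $n\to\infty$ and then $\delta\to0$,
we obtain
\begin{equation}\label{eq:conv}
\limsup_{n\to\infty}\frac{-2}{n}\log\epsilon_n\le s\psi'(s)-\psi(s)
\qquad\text{for all }s\in S.
\end{equation}

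Suppose that $r<D_{\max}$. Then $S$ is not empty, since otherwise
$\psi(s)\le sr$ for all $s\ge0$, contrary to Lemma~\ref{lem:psi}. Let
$s_*:=\inf S$. By continuity of $\psi'$, either $s_*=0$ or $\psi'(s_*)=r$. In
both cases, as $s\to s_*$ within $S$, the right side of Eq.~\eqref{eq:conv}
tends to $s_*r-\psi(s_*)\le\phi(r)$. With Eq.~\eqref{eq:ach}, this proves
Eq.~\eqref{eq:main}.

Finally, suppose that $r\ge D_{\max}$. Then $\rho^{\ox n}$ is itself feasible,
so $\epsilon_n=0$. By Lemma~\ref{lem:psi}, $\phi(r)$ is infinite for
$r>D_{\max}$ and finite for $r=D_{\max}$.
\end{proofof}

\begin{remark}
The inequality of Lemma~\ref{lem:upper} is known, and holds without the
factor $2$~\cite{RLD}. The proof above replaces the Datta--Renner lemma and
the data processing inequality used there by one truncation.
\end{remark}

\begin{remark}
Convexity of $\psi$ was not used, and it follows from the proof.
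Eqs.~\eqref{eq:ach} and~\eqref{eq:conv} give
$s'r-\psi(s')\le s\psi'(s)-\psi(s)$ whenever $s,s'\ge0$ and $r<\psi'(s)$.
Letting $r\uparrow\psi'(s)$ yields
\begin{equation}\label{eq:tangent}
\psi(s')\ge\psi(s)+(s'-s)\psi'(s).
\end{equation}
\end{remark}

\section{Security exponent of privacy amplification}\label{sec:pa}
We now recover Theorems 2 and 3 of~\cite{LYH}, along the lines of that paper.
Let $\rho_{XE}=\sum_{x\in\mc X}\proj x\ox\rho_x$ be a classical-quantum (CQ)
state, with the probabilities absorbed into the operators $\rho_x$. A hash
function $f:\mc X\to\mc Z$ produces the state
\[
\rho^f_{ZE}:=\sum_z\proj z\ox\omega_z,\qquad
\omega_z:=\sum_{x\in f^{-1}(z)}\rho_x.
\]
A random $f$ is two-universal if $\Pr\{f(x)=f(x')\}\le1/|\mc Z|$ for all
$x\ne x'$.

Given a rate $R\ge0$, let $|\mc Z_n|=\lceil2^{nR}\rceil$. When
$f:\mc X^n\to\mc Z_n$ is applied to $\rho_{XE}^{\ox n}$, its insecurity is
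measured by
\[
\Delta^P_n(f):=P\Big(\rho^f_{Z_nE^n},
\frac{\1_{Z_n}}{|\mc Z_n|}\ox\rho_E^{\ox n}\Big)
\quad\text{or}\quad
\Delta^D_n(f):=D\Big(\rho^f_{Z_nE^n}\Big\|
\frac{\1_{Z_n}}{|\mc Z_n|}\ox\rho_E^{\ox n}\Big).
\]
Put $R_{\rm critical}:=\frac{\rm d}{{\rm d}s}\,sH_{1+s}(X|E)_\rho\big|_{s=1}$ and
\[
E_u(R):=\sup_{s\ge0}s\big(H_{1+s}(X|E)_\rho-R\big),\qquad
E_l(R):=\max_{0\le s\le1}s\big(H_{1+s}(X|E)_\rho-R\big).
\]

\begin{theorem}[Li, Yao and Hayashi]\label{thm:pa}
Let $\rho_{XE}$ be a CQ state, and let $R\ge0$ with
$R\ne H_{\min}(X|E)_\rho$. Then
\[
\limsup_{n\to\infty}\frac{-1}{n}\log\min_f\Delta^P_n(f)\le\frac12E_u(R),\qquad
\limsup_{n\to\infty}\frac{-1}{n}\log\min_f\Delta^D_n(f)\le E_u(R).
\]
If also $R\ge R_{\rm critical}$, the two limits exist and equal
$\frac12E_l(R)$ and $E_l(R)$, respectively. In that case they are unchanged
when, for each $n$, the minimum is replaced by the average over any
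two-universal random hash function.
\end{theorem}

\begin{remark}
The condition $R\ne H_{\min}(X|E)_\rho$ is absent from~\cite{LYH}, but it
cannot be dropped in general. For a uniform bit $X$, trivial $E$ and $R=1$,
the identity map has zero insecurity, whereas $E_u(1)=E_l(1)=0$.
\end{remark}

The link with smoothing is the following form
of~\cite[Proposition 5]{LYH}; see also~\cite{TH}. We derive it directly from
Eq.~\eqref{eq:U}.

\begin{proposition}\label{prop:hash}
For every CQ state $\rho_{XE}$ and every $f:\mc X\to\mc Z$,
\[
P\Big(\rho^f_{ZE},\frac{\1_Z}{|\mc Z|}\ox\rho_E\Big)\ge
\epsilon\big(\rho_{XE}\|\1_X\ox\rho_E,-\log|\mc Z|\big).
\]
\end{proposition}

\begin{proofof}{Proposition~\ref{prop:hash}}
Let $\tau=\rho_E/|\mc Z|$. By Eq.~\eqref{eq:U}, choose $Y_z$ with
$Y_zY_z^*=\tau$ and
$\re\tr\sqrt{\omega_z}\,Y_z=\|\sqrt{\omega_z}\sqrt\tau\|_1$. For
$x\in f^{-1}(z)$ put $N_x:=Y_z\omega_z^{-1/2}\sqrt{\rho_x}$. Then
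\[
\sum_{x\in f^{-1}(z)}N_xN_x^*\le\tau,\qquad
\sum_{x\in f^{-1}(z)}\tr\sqrt{\rho_x}\,N_x=\tr\sqrt{\omega_z}\,Y_z.
\]
Let $N:=\sum_x\proj x\ox N_x$. The first relation gives $NN^*\le\1_X\ox\tau$
and $\tr NN^*\le1$, so $NN^*$ is feasible. The second, with Eq.~\eqref{eq:U},
gives
$F(\rho_{XE},NN^*)\ge\sum_z\|\sqrt{\omega_z}\sqrt\tau\|_1
=F(\rho^f_{ZE},\1_Z\ox\tau)$.
\end{proofof}

Like~\cite{LYH}, we quote two earlier results at this point. The first is
$-2\log F(\rho,\tau)\le D(\rho\|\tau)$ for states $\rho,\tau$~\cite{MDSFT},
which implies $P^2\le(\ln2)D$. The second is Hayashi's achievability
bound~\cite[Theorem 1]{Hayashi} in its asymptotic form: for every CQ state,
every $R\ge0$ and any two-universal $f_n:\mc X^n\to\mc Z_n$,
\begin{equation}\label{eq:H}
\liminf_{n\to\infty}\frac{-1}{n}\log\mathbb E\,\Delta^D_n(f_n)\ge E_l(R).
\end{equation}

\begin{proofof}{Theorem~\ref{thm:pa}}
Apply Theorem~\ref{thm:main} with $\rho=\rho_{XE}$, $\sigma=\1_X\ox\rho_E$ and
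$r=-R$. Here $\psi(s)=-sH_{1+s}(X|E)_\rho$, and the theorem says that
$\epsilon_n^2$ has exponent $E_u(R)$. Since $|\mc Z_n|\ge2^{nR}$,
Proposition~\ref{prop:hash} gives
\begin{equation}\label{eq:chain}
\epsilon_n^2\le\Delta^P_n(f)^2\le(\ln2)\,\Delta^D_n(f)
\qquad\text{for every }f.
\end{equation}
This proves the two upper bounds.

The condition $R\ge R_{\rm critical}$ means $r\le\psi'(1)$. By
Eq.~\eqref{eq:tangent}, it implies $sr-\psi(s)\le r-\psi(1)$ for all $s\ge1$.
Hence $E_u(R)=E_l(R)$. Let $f_n$ be two-universal; a uniformly random function
is one example. By Eq.~\eqref{eq:chain} and Jensen's inequality, each of
\[
\min_f\Delta^P_n(f)^2,\qquad\big(\mathbb E\,\Delta^P_n(f_n)\big)^2,\qquad
(\ln2)\min_f\Delta^D_n(f)
\]
lies between $\epsilon_n^2$ and $(\ln2)\,\mathbb E\,\Delta^D_n(f_n)$.
Eq.~\eqref{eq:H} now shows that all of these sequences have exponent $E_l(R)$.
\end{proofof}

\section{Conclusion and discussion}\label{sec:end}
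We have derived the smoothing exponent from two one-shot estimates on the
entries of a single matrix. Eq.~\eqref{eq:column} shows why the sandwiched
divergence appears. The constraint $NN^*\le t\sigma$ controls each column of
$N$, with weight $1/b_i$ on row $i$. Our choice of $A$ makes $L_{ij}^{1+s}$
equal to this weight times a number that depends only on the column, and
these numbers sum to $\tr A^{1+s}$.

The argument as given is finite dimensional. It would be interesting to
know whether a version with relative modular operators also shortens the
proof for von Neumann algebras~\cite{LQZ}. We have not treated the results
of~\cite{LYH} on R\'enyi security measures of order above one, nor the exact
security exponent below the critical rate.

\end{document}
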